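\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{The Strategic Perceptron with Dynamic Bounds:\\ Optimal Mistake Bounds for Unknown Weighted $\ell_1$ Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ahmadi, Beyhaghi, Blum and Naggita asked how to learn a linear classifier online from agents who manipulate their features at unknown weighted $\ell_1$ costs. We answer their question by replacing the unknown manipulation budgets and the unknown margin with upper bounds which the mistakes of a perceptron supply as it runs. In dimension $d$, with $U$ the ratio of the radius of the data to the margin, the resulting algorithm makes $O(dU^2)$ mistakes. We prove that this is optimal among deterministic learners for $U^2\le d\le\exp(U^{2/3-\delta})$, with $\delta>0$ fixed and $U$ large. In particular, no bound polynomial in $U$ and $\ln d$ exists. We also show that the exponent $2/3$ is sharp, since $\exp(O(U^{2/3}\ln U))\ln d$ mistakes always suffice.
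\end{abstract}

\renewcommand{\vec}[1]{\boldsymbol{#1}}

\section{Introduction}
People who are judged by a published classifier have reason to alter the features that they present to it \cite{Hardt}. The perceptron \cite{Ros}, whose mistakes on separable data are bounded independently of the dimension \cite{Nov}, may then err forever. Ahmadi et al.\ \cite{ABBN} demonstrated this and restored a finite bound by raising the threshold and updating with surrogate points. They treated known $\ell_2$ and known weighted $\ell_1$ manipulation costs, the latter modelling a separate price for each feature. For unknown costs they handled the $\ell_2$ case and one special $\ell_1$ case. The first open problem of their paper asks for an algorithm for general weighted $\ell_1$ costs which are unknown along every coordinate. The obstacle is that the learner sees neither how far an agent has moved nor along which coordinate, and this coordinate changes with the classifier.

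To our knowledge the problem has remained open. Shen et al.\ \cite{Shen} extended the strategic perceptron to other norms and obtained margin guarantees, with the cost known to the learner. Balcan and Beyhaghi \cite{BB} accommodate an unknown manipulation radius by a one-sided running estimate, but there the unknown is a single number. Unknown manipulations have also been studied for abstract hypothesis classes \cite{SBM,AYZ}, with guarantees in terms of the size of the class or a combinatorial dimension rather than the margin.

Our starting point is the perceptron with dynamic margin of Panagiotakopoulos and Tsampouka \cite{PT}, which was designed for the unrelated purpose of margin maximization. Their update condition would ideally contain the unknown maximum margin. They substitute for it an upper bound which the run itself provides, the ratio of the norm of the weight vector to the number of updates. We use this substitution twice. Every wrongly rejected agent bounds all the manipulation budgets from above, and these bounds can stand in for the budgets in the perceptron update. The dynamic margin of \cite{PT} then tests a guess of the most harmful direction of manipulation. The resulting algorithm is simple and pays a factor $d$ for the guess. Most of our work goes into determining when that factor is unavoidable.

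Section 2 describes the model and arrives at the algorithm. Section 3 proves its mistake bound, the matching lower bound and the sharpness of the range in which they match. Computational cost is discussed in Sect.~4 and we conclude in Sect.~5.

\section{Motivation of the Algorithm}
We adopt the model of \cite{ABBN}. In each round the learner announces a pair $(\vec a,b)\in\mathbb R^d\times\mathbb R$ and accepts the points $\vec x$ with $\vec a\cdot\vec x\ge b$. An agent with true position $\vec z$ and label $l\in\{+1,-1\}$ presents a point $\vec x$, and the learner observes only $\vec x$ and $l$. Accepting a negative agent or rejecting a positive one is a mistake.

Acceptance is worth 1 to the agent and moving costs $\sum_i|x_i-z_i|/\alpha_i$. We call $\alpha_i$ the budget of coordinate $i$, with $\alpha_i=0$ meaning that the coordinate cannot be changed. Thus, $\vec x=\vec z$ unless
\begin{equation}
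\label{move}
0<b-\vec a\cdot\vec z\le\max_i\alpha_i|a_i| \enspace,
\end{equation}
in which case the agent moves to the hyperplane along a coordinate attaining the maximum. For definiteness, ties go to the smallest index.

The learner knows a bound $R$ on all $\|\vec z\|$ and all $\alpha_i$, where $\|\cdot\|$ is the Euclidean norm. We choose units in which $R=1$. The true positions are separable: there is a vector $\vec w$ with
\begin{equation}
\label{sep}
\|\vec w\|\le U\;,\qquad l\,\vec w\cdot\vec z\ge1\quad\text{for all agents} \enspace.
\end{equation}
Both $\vec w$ and the budgets are unknown. We denote by $M(d,U)$ the smallest worst-case number of mistakes of a deterministic learner which knows $d$ and $U$.

Let us call the $2d$ vectors $\vec v=\pm\vec e_i$ directions. For such a $\vec v$ we write $\alpha_{\vec v}=\alpha_i$ and define its gain by
\[
g(\vec v)=\alpha_{\vec v}\,\vec w\cdot\vec v\le U \enspace.
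\]
A move along $\vec v$ raises the inner product with $\vec w$ by at most $\max\{g(\vec v),0\}$. Let $\vec v^*$ have maximum gain, with its sign chosen so that $\vec w\cdot\vec v^*\ge0$. Then every observed negative point satisfies $\vec w\cdot\vec x\le g(\vec v^*)-1$, whichever way it moved. A rejected positive agent has not moved, and its shifted position satisfies $\vec w\cdot(\vec x+\alpha_{\vec v^*}\vec v^*)\ge g(\vec v^*)+1$. Hence there is no need to undo the moves of the negative agents. Shifting the positive ones along a single fixed direction already restores separability.

The size of the shift is unknown, but an overestimate preserves separability. We only have to ensure that the overestimate does not carry the point across the current hyperplane. By (\ref{move}), a rejection implies $\alpha_i|a_i|<b-\vec a\cdot\vec x$ for every $i$. We therefore start with $\hat\alpha_i=1$ and, whenever a positive agent is rejected, set
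\begin{equation}
\label{dyn}
\hat\alpha_i\leftarrow\min\left\{\hat\alpha_i,\frac{b-\vec a\cdot\vec x}{|a_i|}\right\}\quad\text{for all $i$ with $a_i\ne0$} \enspace.
\end{equation}
We always have $\alpha_i\le\hat\alpha_i\le1$. Moreover, immediately after (\ref{dyn}) every direction satisfies $\vec a\cdot(\vec x+\hat\alpha_{\vec v}\vec v)\le b$.

The perceptron of direction $\vec v$ starts from $(\vec a,b)=(\vec0,0)$. When its announcement leads to a mistake it applies (\ref{dyn}) if $l=+1$, and then adds to $(\vec a,b)$ the pattern
\begin{equation}
\label{pattern}
\vec y=\begin{cases}(\vec x+\hat\alpha_{\vec v}\vec v,\,-1)&\text{if }l=+1\\(-\vec x,\,1)&\text{if }l=-1\enspace.\end{cases}
\end{equation}
Following \cite{PT}, we call $\rho=\|(\vec a,b)\|/t$ its dynamic margin after $t$ updates, with $\rho=\infty$ for $t=0$. It bounds from above the margin of the patterns used so far, so a small value is evidence that $\vec v\ne\vec v^*$.

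The strategic perceptron with dynamic bounds (SPDB) keeps one perceptron for each of the $2d$ directions. In each round it announces one with the largest dynamic margin, and on a mistake it updates only that one. It does not use $U$.

\section{Theoretical Analysis}
We first record the two sides of Novikoff's argument \cite{Nov} as statements about the dynamic margin.

\begin{lemma}
\label{lem:rho}
After $t\ge1$ updates the perceptron of direction $\vec v$ has $\rho\le\sqrt{5/t}$. Suppose in addition that $\vec w\cdot\vec v\ge0$. Then its patterns with $l=+1$ satisfy $(\vec w,g(\vec v))\cdot\vec y\ge1$, and if all its patterns satisfy $(\vec w,g(\vec v))\cdot\vec y\ge\kappa>0$ then $\rho\ge\kappa/(\sqrt2U)$.
\end{lemma}

\begin{proof}
Each pattern has $\|\vec y\|^2\le5$, and $(\vec a,b)\cdot\vec y\le0$ when it is added. Hence $\|(\vec a,b)\|^2\le5t$. For $l=+1$ we have $\vec x=\vec z$, so the second claim follows from (\ref{sep}) and $\hat\alpha_{\vec v}\ge\alpha_{\vec v}$. Finally, $\kappa t\le(\vec w,g(\vec v))\cdot(\vec a,b)\le\sqrt2U\|(\vec a,b)\|$. \qed
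\end{proof}

\begin{theorem}
\label{thm:upper}
For arbitrary unknown budgets SPDB makes at most $2d(10U^2+1)$ mistakes.
\end{theorem}

\begin{proof}
Every observed negative point has $g(\vec v^*)-\vec w\cdot\vec x\ge1$. By Lemma~\ref{lem:rho} the perceptron of direction $\vec v^*$ therefore always has $\rho\ge1/(\sqrt2U)$, and so does the perceptron being announced. If the latter has made $t\ge1$ updates, then $\sqrt{5/t}\ge1/(\sqrt2U)$, i.e., $t\le10U^2$. Thus, no perceptron is updated more than $10U^2+1$ times. \qed
\end{proof}

\begin{remark}
Separability may be dropped if we announce instead a perceptron with the fewest updates. Let $\|\vec w\|\le U$ and let $L=\sum\max\{0,1-l\,\vec w\cdot\vec z\}$ be its hinge loss on the true positions. The same inequalities give $t-L\le\sqrt{10U^2t}$ for the direction $\vec v^*$, whence there are at most $2d(2L+10U^2+1)$ mistakes in all.
\end{remark}

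We turn to the lower bound. We shall construct about $d$ hypotheses, each consisting of a separator and a vector of budgets, such that any announcement admits a mistake which counts against only one of them. Eliminating one hypothesis at a time is a familiar scheme for manipulation graphs \cite{ABY}. Here the difficulty is to realize it with vectors whose norm is only polylogarithmic in their number. Our hypotheses are the leaves of a tree, each allowing manipulation along its own path. The gains grow slowly down the path, while the weights fall off geometrically faster with each step away from it.

Fix integers $D\ge1$ and $B\ge5$ and consider the complete binary tree of depth $D$. We use one coordinate for each node $j$ and one more with index 0. Let $|j|$ be the depth of $j$ and $j^-$ its parent. For a leaf $\lambda$ let $h(\lambda,j)$ be the distance from $j$ to the path joining the root to $\lambda$. We say that $\lambda$ is below $j$ if $h(\lambda,j)=0$. Set
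\[
\Delta=150B\;,\qquad\Lambda=12D\Delta\;,\qquad G_k=\Lambda+k\Delta \enspace,
\]
\[
f(0)=0\;,\quad f(h)=\tfrac32\Delta B^{h-1}\ \ (h\ge1)\;,\quad\phi(\lambda,j)=\min\{G_{|j|},f(h(\lambda,j))\} \enspace.
\]
Hypothesis $\lambda$ has the nonnegative weights
\[
w^\lambda_0=1\;,\qquad w^\lambda_j=G_{|j|}-\phi(\lambda,j) \enspace.
\]
Its budgets are 1 on the path from the root to $\lambda$ and 0 elsewhere.

Given a vector $\vec u$, let $T(\lambda)$ be the node on that path which maximizes $|u_j|$, with ties going to the smallest index. This is the coordinate along which the agents move under $\lambda$ when the weight vector $\vec u$ is announced. Put $g_\lambda=G_{|T(\lambda)|}$ if $u_{T(\lambda)}>0$ and $g_\lambda=0$ otherwise.

\begin{lemma}
\label{lem:tree}
Given $\vec u$, let $\mu$ be the maximum of $|u_j|$ over all nodes and let $\lambda^*$ maximize $u_\lambda$ over the leaves. There is a vector $\vec r$ with $\|\vec r\|\le17$ such that
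\[
\vec u\cdot\vec r\ge\mu+6u_0\;,\qquad\vec w^{\lambda^*}\!\cdot\vec r\le g_{\lambda^*}+8\;,\qquad\vec w^\lambda\cdot\vec r\le g_\lambda\quad(\lambda\ne\lambda^*) \enspace.
\]
\end{lemma}

\begin{proof}
Maximize $\vec u\cdot\vec r$ subject to the other constraints, which $\vec r=\vec0$ satisfies. Introduce multipliers $\pi_\lambda\ge0$ for the linear ones. Since the ball is compact, the minimax theorem shows that the maximum is the infimum over $\pi$ of the left-hand side of
\begin{equation}
\label{dual}
\sum_\lambda\pi_\lambda g_\lambda+8\pi_{\lambda^*}+17\varepsilon\ \ge\ \mu+6u_0 \enspace,
\end{equation}
where $\varepsilon=\|\vec u-\bar{\vec u}\|$ and $\bar{\vec u}=\sum_\lambda\pi_\lambda\vec w^\lambda$. It suffices to prove (\ref{dual}) for every $\pi$. The case $\pi=0$ is clear. Scaling $\vec u$ by a positive factor affects neither $g_\lambda$ nor $\lambda^*$, so we may assume that $\pi$ is a probability distribution. With $F_j=\sum_\lambda\pi_\lambda\phi(\lambda,j)$ we have
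\[
\bar u_j=G_{|j|}-F_j\in[0,\tfrac{13}{12}\Lambda]\;,\qquad\bar u_{\rm root}=\Lambda\;,\qquad u_0\le1+\varepsilon \enspace.
\]
If $\varepsilon\ge\Lambda/2$ then $\mu+6u_0\le2\Lambda+7\varepsilon\le11\varepsilon$ and (\ref{dual}) holds. Assume from now on that $\varepsilon<\Lambda/2$. Then $u_{\rm root}>\Lambda/2$ and every $u_j>-\Lambda/2$. Consequently, $T(\lambda)$ maximizes $u_j$ on its path and $g_\lambda=G_{|T(\lambda)|}$.

We need some properties of $\phi$ at a node $j$ other than the root. We always have $\phi(\lambda,j^-)\le\phi(\lambda,j)$. A leaf $\lambda$ with $h=h(\lambda,j)\ge1$ will be called far from $j$ if $f(h)\ge\Lambda$ and near $j$ otherwise. A far leaf has $\phi(\lambda,j)\ge\Lambda\ge12h\Delta$. A near leaf has $\phi(\lambda,j)=f(h)$ and $\phi(\lambda,j^-)=f(h-1)$, and therefore
\begin{equation}
\label{near}
\phi(\lambda,j)\ge\tfrac32h\Delta\;,\quad\phi(\lambda,j^-)\le\tfrac15\phi(\lambda,j)\;,\quad\phi(\lambda,j)-\phi(\lambda,j^-)\ge\tfrac32\Delta \enspace.
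\end{equation}
Since $\frac1{12}+\frac34=\frac56$ and $\frac23+\frac3{20}<\frac56$, both kinds of leaves satisfy
\begin{equation}
\label{point}
h(\lambda,j)\Delta+\tfrac34\phi(\lambda,j^-)\le\tfrac56\phi(\lambda,j) \enspace.
\end{equation}
So do the leaves below $j$, for which both sides vanish.

Let the node $J$ maximize $\bar u_j$. We claim that the leaves below $J$ have mass at least $1/4$. This is trivial for the root. Otherwise, $\bar u_J\ge\Lambda$ gives $F_J\le D\Delta=\Lambda/12$, so the far leaves have mass at most $1/12$. Also, $\bar u_J\ge\bar u_{J^-}$ gives $F_J-F_{J^-}\le\Delta$, so by (\ref{near}) the near leaves have mass at most $2/3$. The claim follows.

Let $q$ maximize $u_j$ on the path from the root to $J$, with the same rule for ties as before. The leaves below $q$ have mass at least $1/4$, and
\begin{equation}
\label{q}
\bar u_q\ge\bar u_J-2\varepsilon\ge\mu-3\varepsilon \enspace.
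\end{equation}
If $\lambda$ is below $q$, then $T(\lambda)$ is not a proper ancestor of $q$ and hence $g_\lambda\ge G_{|q|}$. If $h=h(\lambda,q)\ge1$, then the ancestor $q'$ of $q$ at distance $h$ lies on the path of $\lambda$. Using $F_{q'}\le F_{q^-}$ we get
\[
g_\lambda\ge\bar u_{T(\lambda)}\ge\bar u_{q'}-2\varepsilon\ge G_{|q|}-h\Delta-F_{q^-}-2\varepsilon \enspace.
\]
The leaves of this second kind have mass at most $3/4$. Averaging over $\lambda$ and applying (\ref{point}) with $j=q$, followed by (\ref{q}), we obtain
\[
\sum_\lambda\pi_\lambda g_\lambda\ge G_{|q|}-\tfrac56F_q-2\varepsilon=\bar u_q+\tfrac16F_q-2\varepsilon\ge\mu+\tfrac16F_q-5\varepsilon \enspace.
\]
This also holds if $q$ is the root, when there are no leaves of the second kind. As $6u_0\le6+6\varepsilon$, inequality (\ref{dual}) will follow from
\begin{equation}
\label{rest}
\tfrac16F_q+8\pi_{\lambda^*}+6\varepsilon\ge6 \enspace.
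\end{equation}

We may assume that $F_q<36$ and $\varepsilon<1$. Suppose that $q$ is not a leaf and let $j$ be its child with the larger mass below it. The leaves below $j$ have $\phi(\lambda,j)=0$. Those below the other child have mass at most $1/2$ and $\phi(\lambda,j)=3\Delta/2$. All remaining leaves have $\phi(\lambda,j)\le B\phi(\lambda,q)$. Thus, $F_j\le3\Delta/4+36B$ and
\[
\bar u_j-\bar u_q\ge\Delta-F_j\ge\Delta/4-36B>2 \enspace,
\]
which contradicts (\ref{q}). Hence $q$ is a leaf. For distinct leaves $\lambda,j$ we have $\phi(\lambda,j)\ge3\Delta/2>1000$, so $F_q<36$ forces $\pi_q\ge3/4$. Every other leaf $j$ then has $F_j\ge750$ and $u_q-u_j\ge F_j-F_q-2\varepsilon>0$. Therefore $q=\lambda^*$ and $8\pi_{\lambda^*}\ge6$, which proves (\ref{rest}). \qed
\end{proof}

We can now prove our main result. The excess incurred by $\lambda^*$ will be absorbed by additional coordinates, in the spirit of \cite{FS}, so that each hypothesis survives of the order of $U^2$ mistakes counted against it.

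\begin{theorem}
\label{thm:lower}
For every $\delta>0$ there is a $U_0$ such that for $U\ge U_0$ and $U^2\le d\le\exp(U^{2/3-\delta})$
\[
M(d,U)\ge10^{-6}\,dU^2 \enspace.
\]
This remains true if the learner knows that all entries of $\vec w$ are nonnegative.
\end{theorem}

\begin{proof}
We build an instance with $\|\vec z\|\le25$, budgets at most 1 and $\|\vec w\|\le U/25$, which may then be rescaled. Choose $B\ge5$ such that $(2/3-\delta)(3+1/\log_2B)<2$, choose $D$ such that $d/8<2^D\le d/4$, and let $m=\lfloor U^2/20000\rfloor$. Besides the $2^{D+1}$ coordinates above we use $m$ pairs of coordinates with budget zero, for which there is room since $2m\le d/2$. Let $\vec f_k$ be the difference of the two unit vectors of the $k$th pair. Each $\vec w^\lambda$ will receive the weight 4 on at most one coordinate of each pair and zero on all other new coordinates. Thus, $|\vec w^\lambda\cdot\vec f_k|\le4$.

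Let us check the norm. A node has $w^\lambda_j>0$ only if $h(\lambda,j)\le1+\log_B(9D)$, and there are at most $2(9D)^{1/\log_2B}$ such nodes at each depth. Hence
\[
\|\vec w^\lambda\|^2\le1+2(D+1)(9D)^{1/\log_2B}(13D\Delta)^2+16m \enspace.
\]
The middle term is $o(U^2)$ because $D\le2U^{2/3-\delta}$, and $16m\le U^2/1250$. So $\|\vec w^\lambda\|\le U/25$ for large $U$.

When the learner announces $(\vec u,b)$ we apply Lemma~\ref{lem:tree} to the restriction of $\vec u$ to the nodes and the coordinate 0. There are three cases.

If $b>u_0+\mu$ we present the positive agent $\vec z=\vec e_0$. Under every hypothesis it satisfies (\ref{sep}), stays in place and is rejected.

Otherwise, if $b\le-5u_0$ we present the negative agent $\vec z=-5\vec e_0$. Under every hypothesis it satisfies (\ref{sep}) and is accepted without moving.

In the remaining case $-5u_0<b\le u_0+\mu$, and we charge the round to $\lambda^*$. Suppose that this is its $k$th charge. If $k\le m$, choose $\vec f=\pm\vec f_k$ with $\vec u\cdot\vec f\ge0$ and fix the weights of $\lambda^*$ on the $k$th pair so that $\vec w^{\lambda^*}\!\cdot\vec f=-4$. If $k>m$, put $\vec f=\vec0$ and regard $\lambda^*$ as discarded. Since $\vec u\cdot(\vec r+\vec f)\ge\mu+6u_0$, there is an $s\in(0,1]$ for which
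\[
\vec x=-5\vec e_0+s(\vec r+\vec f)
\]
satisfies $\vec u\cdot\vec x=b$. The learner is shown $\vec x$ with a negative label, which is a mistake. Every hypothesis not discarded has $\vec w^\lambda\cdot(\vec r+\vec f)\le g_\lambda+4$, however its remaining weights are fixed later. Hence
\[
\vec w^\lambda\cdot\vec x\le g_\lambda-1 \enspace.
\]
If $g_\lambda=0$ we take $\vec z=\vec x$ as the true position under $\lambda$. If $g_\lambda>0$ we take $\vec z=\vec x-\vec e_{T(\lambda)}$, which by (\ref{move}) moves exactly to $\vec x$. In both cases $\vec w^\lambda\cdot\vec z\le-1$ and $\|\vec z\|\le5+17+\sqrt2+1<25$.

After $2^Dm$ rounds some leaf has been charged at most $m$ times. Set its undetermined weights to zero. Its separator, budgets and true positions form a legitimate instance on which the learner, being deterministic, sees precisely the above observations and errs in every round. Finally, $2^Dm\ge10^{-6}dU^2$ for large $U$. \qed
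\end{proof}

The exponent $2/3$ arose because $D$ steadily increasing gains require a squared norm of order $D^3$. A learner can exploit the same fact. When the dynamic margin refutes a direction, it also points to a short list containing a direction of larger gain, and this cannot happen many times in succession. We call $\vec v$ harmful if $g(\vec v)\ge1/2$. There are at most $4U^2$ harmful directions, on distinct coordinates, and each has $\alpha_{\vec v}\ge1/(2U)$.

\begin{lemma}
\label{lem:search}
Let $U\ge2$ be known. For each direction $\vec v$ there is a procedure ${\rm Search}(\vec v)$ which makes at most $\exp(O(U^{2/3}\ln U))$ mistakes and never terminates if $\vec v$ is harmful.
\end{lemma}

\begin{proof}
To probe $\vec v$ we run a fresh perceptron of direction $\vec v$ with two modifications. Whenever $\vec a\cdot\vec v\le1$ it performs an update with the pattern $(\vec v,0)$ instead of making an announcement. It stops as soon as $\rho<1/(3U)$. An update of the new kind adds at most 3 to $\|(\vec a,b)\|^2$, so Lemma~\ref{lem:rho} remains valid. Hence there are at most $45U^2+1$ updates and $\|\vec a\|^2=O(U^2)$ throughout. On stopping, the probe lists all directions $\pm\vec e_j$ such that $|a_j|\ge1/(2U)$ in one of its announcements. There are $O(U^6)$ of them.

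Suppose that $\vec v$ is harmful and that the probe stops. By Lemma~\ref{lem:rho} some pattern has $(\vec w,g(\vec v))\cdot\vec y<1/2$. It does not come from a positive agent, and it is not $(\vec v,0)$ since $\vec w\cdot\vec v\ge g(\vec v)$. It therefore comes from a negative agent with $\vec w\cdot(\vec x-\vec z)>g(\vec v)+1/2$. This agent moved along a direction $\vec v'$ with
\[
g(\vec v')>g(\vec v)+1/2 \enspace.
\]
As $\vec v'$ was a cheapest direction, $|\vec a\cdot\vec v'|\ge\alpha_{\vec v'}|\vec a\cdot\vec v'|\ge\alpha_{\vec v}|\vec a\cdot\vec v|\ge1/(2U)$. So $\vec v'$ is listed.

${\rm Search}(\vec v)$ probes $\vec v$, then every listed direction, and so on for $K=\lceil3U^{2/3}\rceil$ levels. It makes $U^{O(K)}$ mistakes at most. If it terminated for a harmful $\vec v$, there would be directions $\vec v_1,\dots,\vec v_K$ with strictly increasing gains $g(\vec v_k)\ge k/2$. They would lie on distinct coordinates, giving $\|\vec w\|^2\ge\sum_{k\le K}k^2/4>K^3/12>U^2$, a contradiction. \qed
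\end{proof}

It remains to reach a first harmful direction without trying all $2d$ of them. For this we use weighted majority \cite{LW}.

\begin{theorem}
\label{thm:large}
For all $d\ge2$ and $U\ge2$ we have $M(d,U)\le\exp(O(U^{2/3}\ln U))\ln d$.
\end{theorem}

\begin{proof}
We first run the classical perceptron with threshold zero on the observed points. If no direction is harmful, then $l\,\vec w\cdot\vec x\ge1/2$ and $\|\vec x\|\le2$ on every mistake, so there are at most $16U^2$ mistakes. Once this number is exceeded a harmful direction exists and we proceed as follows.

An expert $E$ is a nonempty list of at most $4U^2$ directions on distinct coordinates, each accompanied by a power of two $\tilde\alpha_{\vec v}\in[1/(2U),1]$. The number $N$ of experts satisfies $\ln N=O(U^2\ln(dU))$. The correct expert lists exactly the harmful directions, with $\alpha_{\vec v}\le\tilde\alpha_{\vec v}<2\alpha_{\vec v}$. Each expert has a weight, initially 1, and a vector $\vec a_E$ in the ball of radius $U$, initially $\vec0$. Let $\pi$ denote the normalized weights and let $\eta=cU^{-3}$ for a small absolute constant $c$. We repeat steps of two kinds.

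If some direction $\vec v$ is listed by experts of total mass at least $\eta^2$, we run ${\rm Search}(\vec v)$. If it terminates we delete those experts. By Lemma~\ref{lem:search} the correct expert is never deleted.

Otherwise, let $\bar{\vec a}=\sum_E\pi_E\vec a_E$ and let $\vec v_E$ maximize $\tilde\alpha_{\vec v}|\bar{\vec a}\cdot\vec v|$ in the list of $E$. Consider a set $V$ of directions on distinct coordinates. Define $\vec u$ by $\vec u\cdot\vec v=-2|\bar{\vec a}\cdot\vec v|$ for $\vec v\in V$ and $u_j=\bar a_j$ on all other coordinates. Let $A$ consist of the experts with $\vec v_E\in V$, and $A'\subseteq A$ of those whose list shares no other coordinate with $V$. We claim that $V$ can be chosen so that
\begin{equation}
\label{V}
\pi(A')\ge\frac\eta2\;,\qquad\Big\|\vec u-\frac1{\pi(A')}\sum_{E\in A'}\pi_E\vec a_E\Big\|\le\frac1{16} \enspace.
\end{equation}

To see this, independently for each $j$ let $V$ contain $\vec e_j$ with probability $\eta$, $-\vec e_j$ with probability $\eta$, and otherwise neither. Then $\pi(A)$ and $\vec Z=\sum_{E\in A}\pi_E(\vec a_E-\bar{\vec a})$ are sums of independent contributions of the coordinates, with means $\eta$ and $\vec0$. Each direction equals $\vec v_E$ for a mass below $\eta^2$, so adding variances gives
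\[
\mathbb E(\pi(A)-\eta)^2\le\eta^3\;,\qquad\mathbb E\|\vec Z\|^2\le4U^2\eta^3 \enspace.
\]
Also, $\mathbb E\,\pi(A\setminus A')\le8U^2\eta^2$ and $\mathbb E\|\vec u-\bar{\vec a}\|^2\le18\eta U^2$. By Markov's inequality there is a $V$ for which each of these four quantities is at most five times its bound. For small $c$ this gives $\pi(A')\ge\eta/2$. The norm in (\ref{V}) is then at most
\[
\|\vec u-\bar{\vec a}\|+\frac2\eta\big(\|\vec Z\|+2U\pi(A\setminus A')\big)=O(U\sqrt\eta+U^3\eta)=O(\sqrt c) \enspace,
\]
which proves the claim.

We take the first such $V$ in a fixed order and announce $(\vec u,0)$ until a mistake occurs. Put $\vec y=l\vec x$, so that $\vec u\cdot\vec y\le0$ and $\|\vec y\|\le2$. For every $E\in A'$ with $\vec a_E\cdot\vec y\le1/4$ we halve the weight of $E$ and replace $\vec a_E$ by the projection of $\vec a_E+\vec y/16$ onto the ball. By (\ref{V}) the average of $\vec a_E\cdot\vec y$ over $A'$ is at most $1/8$, while each term is at least $-2U$. The updated experts therefore carry at least a fraction $1/(16U+2)$ of the mass of $A'$. For small $c$ the total weight falls by a fraction of at least $\eta^2$.

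Suppose that the correct expert $E$ belongs to $A'$. Then the agent did not move along a harmful direction $\vec v$. Indeed, such a move requires $\vec u\cdot\vec v>0$, so $\vec v\ne\vec v_E$, and then
\[
0<\alpha_{\vec v}|\vec u\cdot\vec v|\le\tilde\alpha_{\vec v}|\bar{\vec a}\cdot\vec v|\le\tilde\alpha_{\vec v_E}|\bar{\vec a}\cdot\vec v_E|<\alpha_{\vec v_E}|\vec u\cdot\vec v_E|
\]
shows that $-\vec v_E$ would have been cheaper. Hence $\vec w\cdot\vec y\ge1/2$. Each update of the correct expert thus lowers $\|\vec a_E-\vec w\|^2$ by at least $\frac2{16}\cdot\frac14-\frac4{256}=\frac1{64}$, and its weight never falls below $2^{-64U^2}$.

A completed step of either kind multiplies the total weight by at most $1-\eta^2$. There are consequently at most $1+\eta^{-2}(\ln N+64U^2)=U^{O(1)}\ln d$ steps, and Lemma~\ref{lem:search} bounds the mistakes in each. \qed
\end{proof}

\begin{remark}
Fix $\delta>0$ and let $U\to\infty$. Theorems \ref{thm:upper} and \ref{thm:lower} give $M(d,U)=\Theta(dU^2)$ for $U^2\le d\le\exp(U^{2/3-\delta})$. Theorem~\ref{thm:large} gives $M(d,U)=d^{o(1)}$ for $d\ge\exp(U^{2/3+\delta})$.
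\end{remark}

\section{Efficient Implementation}
SPDB stores $2d$ weight vectors with their thresholds, counters and dynamic margins, together with the $d$ numbers $\hat\alpha_i$. A correct round changes nothing and costs one inner product. A mistake requires at most one application of (\ref{dyn}), one addition of the pattern (\ref{pattern}), one norm and a scan of the $2d$ dynamic margins. Every round therefore takes $O(d)$ arithmetic operations, as for the classical perceptron, and the memory consists of $O(d^2)$ numbers. The learner of Theorem~\ref{thm:large} enumerates $(dU)^{O(U^2)}$ experts and searches for the set $V$. It serves only to locate the end of the linear regime, and we make no claim of efficiency for it.

\section{Conclusions}
Substituting running upper bounds for the unknown budgets and the unknown margin yields an efficient online learner for arbitrary unknown weighted $\ell_1$ costs, which settles the first open problem of \cite{ABBN}. Its $O(dU^2)$ mistake bound is optimal up to a constant factor from dimension $U^2$ to dimension $\exp(U^{2/3-\delta})$, and the exponent $2/3$ cannot be raised. Our lower bound concerns deterministic learners which announce halfspaces. We have not determined what randomization can achieve against a sequence fixed in advance, nor the exact order of $M(d,U)$ outside that range.

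\end{document}
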